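# CONVERGENCE OF BOUNDED ALTERNATING SEMIPROXIMAL ITERATES FOR ARBITRARY CONVEX REGULARIZERS AND ALMOST ALL STRUCTURED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiproximal alternating method (SPA) for regularized structured total least squares is known to converge when its iterates are bounded and the regularizer is semialgebraic. We remove semialgebraicity at the cost of a null set of data. For any proper, closed, convex regularizer and almost every value of the $p$ noise coefficients in the model matrix, every SPA sequence with bounded step sizes that has a cluster point converges to a critical point. The objective values then converge at the rate $o(1/k)$, and the errors in the structure variables are square summable. The result covers problems in which, for every value of the noise, the critical points are nonisolated and the Kurdyka–Łojasiewicz inequality fails. It extends to the general two-block model for which SPA was designed, with a generic linear term added when the coupling is not convex in the first block. A counterexample shows that the null set cannot be discarded.

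**Key words.** alternating minimization, generic convergence, nested convex sets, nonconvex-nonsmooth minimization, regularized structured total least squares

**AMS subject classifications.** 90C26, 90C30, 65K05, 52A20

## 1. Introduction

This paper concerns the regularized structured total least squares (RSTLS) problem

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^p}\Big\{F(x)+\frac1{\sigma_w^2}\Big\|\Big(A+\sum_{i=1}^p y_iA_i\Big)x-b\Big\|^2+\frac1{\sigma_e^2}\|y\|^2\Big\}.\tag{1}
$$

Here $F$ is a proper, closed, convex regularizer, $\sigma_w,\sigma_e>0$ are noise levels, and $A_1,\dots,A_p\in\mathbb R^{m\times n}$ describe the structure of the noise in $A$. That is, $A=A_0+\sum_i e_iA_i$ for a true matrix $A_0$ and a noise vector $e\in\mathbb R^p$.

Beck, Sabach, and Teboulle [3] solve (1) by SPA, which alternates a proximal gradient step in $x$ with exact minimization in $y$. Their main result [3, Theorem 13] applies to a general model containing (1). It states that a bounded SPA sequence converges to a critical point if the objective is semialgebraic. That hypothesis supplies the Kurdyka–Łojasiewicz (KL) inequality, which convexity of $F$ does not.

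We show that the noise already present in the model can take the place of this hypothesis. Fix $F$, $A_0$, $A_i$, and $b$, and keep the step sizes bounded. For all $e$ outside a Lebesgue null subset of $\mathbb R^p$, every SPA sequence with a cluster point converges to a critical point. Moreover, the objective gaps and the squared errors in $y$ are summable. Hence, if $F$ is convex and coercive and $e$ has a density, then with probability one SPA converges from every starting point. These are special cases of Theorem 12, which treats the general model of [3].

The difficulty is that only $p$ numbers are perturbed, however large $n$ is. The convex problem in $x$ can remain arbitrarily degenerate, so the perturbation need not isolate the critical points or restore the KL inequality. We therefore develop a different convergence mechanism, based on the geometry of nested convex sets.

The exceptional set can be nonempty (Example 14), so the theorem of [3] becomes false if semialgebraicity is simply deleted. For semialgebraic data that theorem gives convergence of bounded sequences for every $e$, which our result does not imply.

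**Outline of the paper.** Section 2 reviews earlier approaches and gives two examples. Section 3 describes the model, its perturbations, and the algorithm. Section 4 proves an abstract convergence theorem and derives the main result from it. Section 5 examines the limits of that result. Two geometric lemmas are proved in the appendix.

## 2. Global convergence: Approaches and models

### 2.1. Motivation

The standard route to convergence of nonconvex descent sequences combines sufficient decrease, a subgradient bound, and the KL inequality [2, 6]. Later work has weakened the smoothness requirements [13], allowed inner solvers in alternating schemes [12], and admitted approximate subgradients [17]. These results retain a KL hypothesis. Even smooth convex functions can violate it [4], and some classical descent methods fail to converge on such functions [5]. For convex problems the proximal gradient method converges by Fejér monotonicity instead (see [7]), but (1) is not convex.

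A second route is genericity. Almost every linear perturbation of a semialgebraic function has finitely many critical points [9], which gives generic convergence theorems [8]. Closest to our setting, Drusvyatskiy and Lewis [10] prove generic nondegeneracy for lower-$C^2$ functions without semialgebraicity. They use Minty's parametrization and the fact that Lipschitz maps preserve null sets, and we borrow this device. These works perturb *all* variables. In that situation the area formula isolates the critical points of a weakly convex function, and convergence follows from connectedness of the limit set. This argument is unavailable for (1).

Two further ideas have antecedents. Manselli and Pucci [14] bound the length of descent curves by a monotone functional of nested convex sets. Deep points, volume potentials, and recursion on the dimension are used in nested convex body chasing [1]. Lemmas 5 and 6 are in this spirit. To our knowledge, their use with a family of convex problems whose parameter moves with the iterates is new.

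### 2.2. Some model examples

*Example 1* (a nondefinable regularizer). Let $F(x)=\sum_{j\ge1}2^{-j}\|x-a^j\|$, where the $a^j$ are distinct points of a bounded set. This function is convex and coercive. Its set of nondifferentiability is countably infinite, so it is not definable in any o-minimal structure.

*Example 2* (degeneracy for every noise vector). Start from an instance of (1) with a coercive regularizer $F_1$. Append two unknowns $x'\in\mathbb R^2$, with zero columns in $A_0$ and in every $A_i$, and put $F(x,x')=F_1(x)+F_2(x')$. Take for $F_2$ the smooth convex function of [4, section 4.3], which violates the KL inequality and whose minimizers form a compact set with nonempty interior. For every $e$, no critical point is isolated, and the KL inequality fails at some critical point.

Corollary 13 covers both examples.

## 3. Problem formulation and the algorithm

### 3.1. The problem model

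Following [3], consider

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^p}\{\Psi(x,y):=H(x,y)+F(x)+G(y)\}.\tag{M}
$$

*Assumption 1.*

1. $F$ is proper, closed, and convex.
2. $G$ is proper, closed, and $\sigma$-strongly convex.
3. $H$ is $C^1$ and convex in $y$.

*Assumption 2.*

1. $\nabla_xH(\cdot,y)$ is $L_1(y)$-Lipschitz, where $L_1$ is bounded above and away from zero on each bounded set.
2. $\nabla H$ is Lipschitz on bounded sets.

These are the assumptions of [3], except that we do not require $\inf\Psi>-\infty$. A point $z=(x,y)$ is *critical* if $-\nabla_xH(z)\in\partial F(x)$ and $-\nabla_yH(z)\in\partial G(y)$.

The next assumption records the directions in which $H$ may fail to be convex in $x$.

*Assumption 3.* The matrix $S\in\mathbb R^{q\times n}$, $q\ge0$, is such that for every $R>0$ there is $\nu>0$ for which $H(\cdot,y)+\frac\nu2\|S\cdot\|^2$ is convex whenever $\|y\|\le R$.

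For $(e,c)\in\mathbb R^p\times\mathbb R^q$ define

$$
\Psi_{e,c}(x,y):=H(x,y)+\big[F(x)-\langle c,Sx\rangle\big]+G(y-e).\tag{2}
$$

This is again an instance of (M) satisfying Assumptions 1 and 2, with the same $H$ and $L_1$.

*Remark 3.* Assumption 3 does not restrict the model, since $S=I$ always qualifies. Our main interest is the opposite case. If $H$ is convex in $x$, we take $q=0$, and $c$ is absent.

### 3.2. The algorithm SPA

Write $\operatorname{prox}_g(x)=\operatorname{argmin}_{x'}\{g(x')+\frac12\|x'-x\|^2\}$ and $Y(x)=\operatorname{argmin}_y\{H(x,y)+G(y)\}$.

**Algorithm SPA** [3]. Choose any $z^0=(x^0,y^0)$. For $k\ge1$, set $L_{k-1}=L_1(y^{k-1})$ and compute $z^k=(x^k,y^k)$ by

$$
x^k=\operatorname{prox}_{F/L_{k-1}}\Big(x^{k-1}-\frac1{L_{k-1}}\nabla_xH(z^{k-1})\Big),\qquad y^k=Y(x^k).\tag{3}
$$

### 3.3. Applying SPA to RSTLS

Let $A(y)=A_0+\sum_iy_iA_i$, and put

$$
H(x,y)=\sigma_w^{-2}\|A(y)x-b\|^2,\qquad G(y)=\sigma_e^{-2}\|y\|^2,\qquad L_1(y)=\max\{L_0,\,2\sigma_w^{-2}\|A(y)\|^2\}.
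$$

The constant $L_0>0$ keeps the step sizes bounded. It can be omitted if $A(y)$ never vanishes. Assumptions 1–3 hold with $q=0$. The change of variables $y\mapsto y+e$ turns (1), with $A=A(e)$, into (2), and it maps SPA sequences to SPA sequences. Thus the perturbation in (2) is exactly the noise in the model matrix.

## 4. The analysis framework and convergence results

### 4.1. Methodology: An abstract convergence result

Let $X\subset\mathbb R^n$ be a closed ball of diameter $\Delta>0$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^n$.

**Definition 4.** A function $f:X\times\mathbb R^d\to[0,\infty]$ is a *gap family* if each $f(\cdot,\zeta)$ is closed and convex with minimum value $0$, and

$$
\sqrt{f(x,\zeta')}\le\sqrt{f(x,\zeta)}+\|\zeta'-\zeta\|\qquad\text{for all }x,\zeta,\zeta'.
$$

For $r\ge0$, the sets $K(\zeta,r):=\{x\in X:f(x,\zeta)\le r^2\}$ are nonempty, compact, and convex, and

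$$
K(\zeta,r)\subset K(\zeta',r+\|\zeta-\zeta'\|).\tag{4}
$$

We measure a nonempty compact convex set $K\subset X$ by

$$
\Pi(K):=\int_0^\Delta\log\frac{\operatorname{vol}(K+t\mathbb B)}{\operatorname{vol}(t\mathbb B)}\,dt .
$$

This functional is monotone under inclusion, and $0\le\Pi(K)\le\Pi(X)<\infty$. By dominated convergence, it is continuous along decreasing sequences of such sets. The next two lemmas are proved in the appendix.

**Lemma 5** (removing a cap). *Let $K'\subset K$ be nonempty compact convex subsets of $X$. Let $\ell$ be affine with $\|\nabla\ell\|=1$, and let $w>0$, $a\ge1$. If*

$$
\max_K\ell-\max_{K'}\ell\ge w\qquad\text{and}\qquad\max_K\ell-\min_K\ell\le aw,
$$

*then $\Pi(K)-\Pi(K')\ge(a+2)^{-n}w$.*

**Lemma 6** (deep points). *Let $D_1\supset D_2\supset\cdots$ be a finite or infinite sequence of nonempty compact convex sets in $\mathbb R^n$. There are $w^k\in D_k$ with $\sum_k\|w^{k+1}-w^k\|\le4^n\operatorname{diam}D_1$ such that*

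$$
\phi(w^k)\ge5^{-n}\max_{D_k}\phi
$$

*for every affine function $\phi$ that is nonnegative on $D_k$.*

Put $\pi(\zeta,r):=\Pi(K(\zeta,r))$. For fixed $\zeta$, the increments of $\pi(\zeta,\cdot)$ over dyadic scales are summable. We need this property when $\zeta$ is allowed to change with the scale.

**Definition 7.** A parameter $\bar\zeta$ is *regular* for $f$ if $\sum_{j\ge0}\omega_j(\bar\zeta,\theta)<\infty$ for every $\theta>0$, where

$$
\omega_j(\bar\zeta,\theta):=\sup\big\{\pi(\zeta,r)-\pi(\zeta,r/2):\ 2^{-j-1}<r\le2^{-j},\ \|\zeta-\bar\zeta\|\le\theta r\big\}.
$$

**Lemma 8.** *For any gap family, almost every $\bar\zeta\in\mathbb R^d$ is regular.*

*Proof.* We use an averaging argument of the kind familiar from Carleson measures. By (4) and the continuity of $\Pi$ along decreasing sequences, $\pi(\cdot,r)$ is upper semicontinuous, hence measurable. The nonnegative functions

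$$
P_j(\zeta):=\pi(\zeta,2^{1-j})-\pi(\zeta,2^{-j-3})
$$

satisfy $\sum_jP_j\le4\Pi(X)$ by telescoping.

Fix an integer $\theta\ge1$, and let $(\zeta,r)$ be admissible in the definition of $\omega_j(\bar\zeta,\theta)$. If $\|\zeta'-\zeta\|\le2^{-j-3}$, then (4) gives $\pi(\zeta,r)-\pi(\zeta,r/2)\le P_j(\zeta')$. Averaging over these $\zeta'$ yields

$$
\omega_j(\bar\zeta,\theta)\le(8\theta+8)^d\,\widetilde P_j(\bar\zeta),
$$

where $\widetilde P_j(\bar\zeta)$ is the mean of $P_j$ over the ball of radius $(\theta+1)2^{-j}$ about $\bar\zeta$. By Tonelli's theorem, for every $R>0$,

$$
\int_{\|\bar\zeta\|\le R}\sum_j\widetilde P_j\le\int_{\|\zeta\|\le R+\theta+1}\sum_jP_j<\infty .
$$

So $\sum_j\omega_j(\bar\zeta,\theta)<\infty$ almost everywhere. Since $\omega_j$ is nondecreasing in $\theta$, integer values of $\theta$ suffice. ∎

We now describe the sequences to which the method applies.

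**Definition 9.** Let $f$ be a gap family with $f(\bar x,\bar\zeta)=0$. A sequence $\{x^k\}_{k\ge0}\subset\mathbb R^n$ with cluster point $\bar x$ is a *gap descent sequence* at $(\bar x,\bar\zeta)$ if there are $\varepsilon>0$, $\kappa\ge1$, and a nonincreasing real sequence $s_k\to0$ with the following property. Write

$$
h_k=\|x^k-x^{k-1}\|,\qquad\delta_k=s_{k-1}-s_k,\qquad I=\{k\ge1:\|x^{k-1}-\bar x\|\le\varepsilon\}.
$$

For each $k\in I$ we have $x^k\in X$, and there are $\zeta^k\in\mathbb R^d$ and $\lambda_k\in[1/\kappa,\kappa]$ such that $r_k:=\sqrt{f(x^k,\zeta^k)}$ is finite and the following hold.

(C1) *Sufficient decrease:* $h_k^2\le\kappa\delta_k$.

(C2) *Approximate subgradient step:* for all $x\in X$,

$$
f(x,\zeta^k)\ge r_k^2+\lambda_k\langle x^{k-1}-x^k,x-x^k\rangle-\kappa\delta_k .
$$

(C3) *Control by the gap:* $\|\zeta^k-\bar\zeta\|^2+s_k\le\kappa(r_k^2+\delta_k)$.

**Theorem 10.** *If $\{x^k\}$ is a gap descent sequence at $(\bar x,\bar\zeta)$ and $\bar\zeta$ is regular, then $x^k\to\bar x$ and $\sum_{k\in I}r_k^2<\infty$.*

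*Proof.* We divide $I$ into fast, narrow, and wide steps. The first two kinds have finite total length. Steps of the third kind move toward a center whose total movement is finite.

*Step 1. Fast steps.* Call $k\in I$ *fast* if $r_k^2\le4\kappa\delta_k$. Then (C3) gives $s_k\le5\kappa^2\delta_k$, that is, $s_k\le\gamma s_{k-1}$ with $\gamma=5\kappa^2/(1+5\kappa^2)<1$. Since $h_k\le\sqrt{\kappa s_{k-1}}$ and $\sum_k\delta_k=s_0$,

$$
\sum_{k\text{ fast}}(h_k+r_k^2)<\infty.\tag{5}
$$

*Step 2. Geometry of the other steps.* Suppose $k\in I$ is not fast, so that $\kappa\delta_k<r_k^2/4$. With $\theta=\sqrt{2\kappa}$, condition (C3) gives

$$
\|\zeta^k-\bar\zeta\|\le\theta r_k,\qquad\sqrt{s_{k-1}}\le\theta r_k.\tag{6}
$$

Applying (C2) at a zero of $f(\cdot,\zeta^k)$ gives

$$
0<r_k^2\le2\kappa\Delta h_k.\tag{7}
$$

By (C1) and (7), only finitely many of these steps have $r_k>1$. Define

$$
\ell(x)=\frac{\langle x^{k-1}-x^k,x-x^k\rangle}{h_k},\qquad\alpha=\frac{r_k^2}{\lambda_kh_k}.
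$$

Condition (C2) implies

$$
\ell(x)\le\alpha\Big(\frac{f(x,\zeta^k)}{r_k^2}-\frac34\Big),\qquad x\in X.\tag{8}
$$

Consider the sets

$$
K=K(\zeta^k,r_k),\quad K^-=K(\zeta^k,r_k/2),\quad D_k=K(\bar\zeta,\sqrt{s_{k-1}}),\quad D^+=K(\bar\zeta,2\theta r_k).
$$

By (4) and (6), $K\cup D_k\subset D^+\subset K(\zeta^k,3\theta r_k)$. With $\kappa_1=9\theta^2$, it follows from (8) and $x^k\in K$ that

$$
\max_{D^+}\ell\le\kappa_1\alpha,\qquad\max_{K^-}\ell\le-\alpha/2,\qquad\max_K\ell\ge\ell(x^k)=0.\tag{9}
$$

Given $N\ge1$, call $k$ *wide* if $\min_{D_k}\ell\le-N\alpha$, and *narrow* otherwise.

*Step 3. For every $N$, the narrow steps have finite total length.* In this step, $C$ denotes constants depending only on $n,\kappa,N$. Let $k$ be narrow, and put

$$
w=\min_{D_k}\ell-\min_{D^+}\ell\ge0,\qquad a=\kappa_1+N+1.
$$

On $D^+$ the function $\ell$ varies by at most $(\kappa_1+N)\alpha+w$.

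- If $w\ge\alpha$, this variation is at most $aw$. Apply Lemma 5 to $D_k\subset D^+$ and $-\ell$.
- If $w<\alpha$, then $\ell$ varies by at most $a\alpha$ on $K$. By (9), Lemma 5 applies to $K^-\subset K$ and $\ell$, with parameters $\alpha/2$ and $2a$.

In both cases,

$$
\alpha\le C\big[\Pi(K)-\Pi(K^-)+\Pi(D^+)-\Pi(D_k)\big].\tag{10}
$$

Let $I_j$ be the set of narrow $k$ with $2^{-j-1}<r_k\le2^{-j}$. Write $t_j=2\theta2^{-j}$, $\omega_j=\omega_j(\bar\zeta,\theta)$, and $\bar\pi=\pi(\bar\zeta,\cdot)$. By (C1),

$$
h_k=\lambda_k\alpha h_k^2/r_k^2\le\kappa^2\alpha\delta_k/r_k^2 .
$$

Together with (6) and (10), this gives, for $k\in I_j$,

$$
h_k\le\frac{C\delta_k}{t_j^2}\big[\omega_j+\bar\pi(t_j)-\bar\pi(\sqrt{s_{k-1}})\big]\le\frac C{t_j^2}\int_{s_k}^{s_{k-1}}\big[\omega_j+\bar\pi(t_j)-\bar\pi(\sqrt s)\big]\,ds .
$$

The intervals $[s_k,s_{k-1}]$, $k\in I_j$, have disjoint interiors. They lie in $[0,t_j^2]$, where the integrand is nonnegative. Splitting $[0,t_j^2]$ at the points $t_{j+i}^2$, we obtain

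$$
\sum_{k\in I_j}h_k\le C\Big[\omega_j+\sum_{i\ge0}4^{-i}\big(\bar\pi(t_j)-\bar\pi(t_{j+i+1})\big)\Big].
$$

For fixed $i$, the sum over $j$ of the last differences is at most $(i+1)\Pi(X)$. Also $\sum_j\omega_j<\infty$, because $\bar\zeta$ is regular. Using (7), we conclude that

$$
\sum_{k\text{ narrow}}(h_k+r_k^2)<\infty.\tag{11}
$$

*Step 4. Wide steps and convergence.* Fix $\eta\in(0,\varepsilon]$, and set

$$
\tau=\min\{1,\eta/(4\Delta)\},\qquad N=5^n(\kappa_1+1)/\tau .
$$

The sets $D_k=K(\bar\zeta,\sqrt{s_{k-1}})$, defined for all $k\ge1$, are nested and contain $\bar x$. Take $w^k$ from Lemma 6 and put $\xi^k=(1-\tau)\bar x+\tau w^k$. Then $\|\xi^k-\bar x\|\le\eta/4$.

Let $k$ be wide. The affine function $\phi=\kappa_1\alpha-\ell$ is nonnegative on $D_k$, and its maximum there is at least $N\alpha$. Hence $\phi(\xi^k)\ge\tau5^{-n}N\alpha=(\kappa_1+1)\alpha$, so $\ell(\xi^k)\le-\alpha$. Therefore

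$$
\|x^{k-1}-\xi^k\|^2=\|x^k-\xi^k\|^2-2h_k\ell(\xi^k)+h_k^2\ge\|x^k-\xi^k\|^2+2r_k^2/\kappa .
$$

Set $\rho_k=\|x^k-\xi^k\|$. For $k\ge2$, let $\beta_k=\|\xi^k-\xi^{k-1}\|+h_k$ if $k$ is fast or narrow, and $\beta_k=\|\xi^k-\xi^{k-1}\|$ otherwise. By (5), (11), and Lemma 6, $\sum_k\beta_k<\infty$. For $k\in I$ with $k\ge2$ we have the quasi-Fejér inequalities

$$
\rho_k\le\rho_{k-1}+\beta_k,\qquad\rho_k^2+2r_k^2/\kappa\le(\rho_{k-1}+\beta_k)^2\quad\text{if $k$ is wide}.\tag{12}
$$

Since $\bar x$ is a cluster point, there is $k_1\ge1$ with $\|x^{k_1}-\bar x\|\le\eta/4$ and $\sum_{k>k_1}\beta_k\le\eta/4$. Then $\rho_{k_1}\le\eta/2$. By induction, every $k>k_1$ belongs to $I$ and satisfies $\rho_k\le3\eta/4$ and $\|x^k-\bar x\|\le\eta$. As $\eta$ was arbitrary, $x^k\to\bar x$.

Finally, for $k>k_1$ the numbers $(\rho_{k-1}+\beta_k)^2-\rho_k^2$ are nonnegative, and their sum is finite. So (12) gives $\sum_{k\text{ wide}}r_k^2<\infty$. Together with (5) and (11), this completes the proof. ∎

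### 4.2. Convergence of SPA

We use three classical facts.

- The conjugate $g^*$ of a proper, closed, $\sigma$-strongly convex function $g$ is differentiable with a $1/\sigma$-Lipschitz gradient. The vector $\nabla g^*(\zeta)$ is the maximizer defining $g^*(\zeta)$ [15, Propositions 11.3 and 12.60].
- Let a real function on a product of two convex sets be convex and lower semicontinuous in the first variable, and concave and continuous in the second. If the second set is compact, then $\inf\sup=\sup\inf$ [16].
- A Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ sends null sets to null sets. It also sends to a null set the set of points at which it has no invertible derivative. This follows from Rademacher's theorem and the area formula [11, Chapter 3].

The next lemma is essentially contained in [3]. We give a proof that does not assume boundedness.

**Lemma 11.** *Suppose Assumptions 1 and 2 hold, and let $\{z^k\}$ be generated by SPA for (M).*

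(a) *The map $Y$ is Lipschitz on bounded sets.*

(b) *For $k\ge2$, $\Psi(z^{k-1})-\Psi(z^k)\ge\frac12L_{k-1}\|x^k-x^{k-1}\|^2$.*

(c) *If $\bar x$ is a cluster point of $\{x^k\}$, then $\bar z=(\bar x,Y(\bar x))$ is critical and $\Psi(z^k)\to\Psi(\bar z)$.*

*Proof.* (a) Strong convexity gives

$$
\sigma\|Y(x')-Y(x)\|\le\|\nabla_yH(x',Y(x))-\nabla_yH(x,Y(x))\|.
$$

Fixing $x$ shows that $Y$ is bounded on bounded sets. Assumption 2 then gives the claim.

(b) Optimality in (3) means that

$$
g^k:=L_{k-1}(x^{k-1}-x^k)-\nabla_xH(z^{k-1})\in\partial F(x^k).\tag{13}
$$

Add the inequality $F(x^k)\le F(x^{k-1})+\langle g^k,x^k-x^{k-1}\rangle$ to the descent lemma for $H(\cdot,y^{k-1})$. This gives the stated decrease for the $x$-step, and the $y$-step does not increase $\Psi$.

(c) Take a subsequence along which $x^{k-1}\to\bar x$. Along it, $z^{k-1}\to\bar z$, and $L_{k-1}$ stays in a compact subset of $(0,\infty)$. By lower semicontinuity, the nonincreasing values $\Psi(z^k)$ are bounded below. Thus (b) gives $z^k\to\bar z$ along the subsequence. The subgradients $g^k\in\partial F(x^k)$ and $-\nabla_yH(z^k)\in\partial G(y^k)$ converge to $-\nabla_xH(\bar z)$ and $-\nabla_yH(\bar z)$, so $\bar z$ is critical. The subgradient inequalities and lower semicontinuity give $F(x^k)\to F(\bar x)$ and $G(y^k)\to G(Y(\bar x))$ along the subsequence. Monotonicity of the values finishes the proof. ∎

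We can now state the main result.

**Theorem 12** (global convergence). *Suppose Assumptions 1–3 hold. There is a Lebesgue null set $\mathcal N\subset\mathbb R^p\times\mathbb R^q$ with the following property. Let $(e,c)\notin\mathcal N$, and let $\{z^k\}$ be any SPA sequence for $\Psi_{e,c}$. Then either $\|x^k\|\to\infty$, or all of the following hold:*

(i) *$\{z^k\}$ converges to a critical point $\bar z=(\bar x,\bar y)$ of $\Psi_{e,c}$;*

(ii) $\displaystyle\sum_{k\ge1}\big[\Psi_{e,c}(z^k)-\Psi_{e,c}(\bar z)+\|y^k-\bar y\|^2\big]<\infty$;

(iii) *$\Psi_{e,c}(z^k)-\Psi_{e,c}(\bar z)=o(1/k)$ and $\min_{1\le j\le k}\operatorname{dist}(0,\partial\Psi_{e,c}(z^j))=o(1/k)$.*

*If $H$ is convex in $x$, one can take $q=0$, so that only the shift $e\in\mathbb R^p$ is required to be generic.*

*Proof.* We construct a gap family that does not depend on $(e,c)$, use it to define $\mathcal N$, and then verify the hypotheses of Theorem 10.

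*Step 1. Constructing the gap family.* Fix a positive integer $R$ such that $X=R\mathbb B$ meets $\operatorname{dom}F$, and take $\nu$ from Assumption 3. Let $d=p+q$ and $u=(y,v)\in\mathbb R^d$. Define

$$
\hat H(x,u)=H(x,y)+\frac\nu2\|Sx\|^2-\langle v,Sx\rangle,\qquad\hat G(u)=G(y)+\frac1{2\nu}\|v\|^2,\qquad\Phi=F+\hat H,
$$

and

$$
U=\{(y,v):\|y\|\le R,\ \|v\|\le R+\nu\|S\|R\}.
$$

When $q=0$, the variable $v$ is absent. The function $\hat G$ is strongly convex, and $\hat H(\cdot,u)$ is convex for $u\in U$. Let $M$ be a Lipschitz constant of $\nabla\hat H$ on $X\times U$, and let $\mu=M+1$. For $x\in X$ and $\zeta\in\mathbb R^d$, put

$$
\Lambda(x,\zeta)=\max_{u\in U}\Big\{\Phi(x,u)-\frac\mu2\|u\|^2+\langle\zeta,u\rangle\Big\},\qquad V(\zeta)=\min_{x\in X}\Lambda(x,\zeta),\qquad f=\Lambda-V.
$$

The function $\Lambda(\cdot,\zeta)$ is $F$ plus a continuous convex function, so the minimum is finite and attained.

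Let $X_0=X\cap\operatorname{dom}F$. For $x\in X_0$, the function $u\mapsto\frac\mu2\|u\|^2-\Phi(x,u)$ is $1$-strongly convex on $U$, and $\Lambda(x,\cdot)$ is its conjugate. By the minimax theorem, $V$ is the conjugate of the supremum of these functions over $x\in X_0$. That supremum is finite, closed, and $1$-strongly convex on $U$. Hence $\Lambda(x,\cdot)$ and $V$ are convex with $1$-Lipschitz gradients. In particular,

$$
0\le f(x,\zeta+\chi)\le f(x,\zeta)+\langle\nabla_\zeta f(x,\zeta),\chi\rangle+\tfrac12\|\chi\|^2\qquad(x\in X_0).
$$

Choosing $\chi=-\nabla_\zeta f(x,\zeta)$ gives $\|\nabla_\zeta f\|^2\le2f$. Substituting this back gives

$$
f(x,\zeta+\chi)\le\big(\sqrt{f(x,\zeta)}+\|\chi\|/\sqrt2\big)^2 .
$$

For $x\in X\setminus X_0$ we have $f(x,\cdot)\equiv\infty$. Thus $f$ is a gap family.

For $(x,u)\in X_0\times U$ define

$$
\zeta(x,u):=\mu u-\nabla_u\hat H(x,u).
$$

With $\zeta=\zeta(x,u)$, the point $u$ is stationary for the concave problem defining $\Lambda(x,\zeta)$. It is therefore the maximizer, and $\nabla_\zeta\Lambda(x,\zeta)=u$. Consequently,

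$$
\Phi(x,u)=f(x,\zeta)+V(\zeta)+\frac\mu2\|u\|^2-\langle\zeta,u\rangle,\tag{14}
$$

$$
\|u-\nabla V(\zeta)\|^2\le2f(x,\zeta),\tag{15}
$$

$$
f(x',\zeta)-f(x,\zeta)\ge\Phi(x',u)-\Phi(x,u)\qquad(x'\in X).\tag{16}
$$

*Step 2. Defining the exceptional set.* The map

$$
T(\zeta):=\nabla V(\zeta)-\nabla\hat G^*\big(\zeta-\mu\nabla V(\zeta)\big)
$$

is Lipschitz on $\mathbb R^d$. Let $Z$ consist of the points that are not regular for $f$, together with those at which $T$ has no invertible derivative. By Lemma 8 and the third fact above, $T(Z)$ is null. Let $\mathcal N$ be the union of these sets over all admissible integers $R$.

Now fix $\hat e=(e,c)\notin\mathcal N$ and an SPA sequence for $\Psi_{e,c}$ such that $\|x^k\|$ does not tend to infinity. Let $\bar x$ be a cluster point of $\{x^k\}$. From now on, $Y$ is the minimizer map of the perturbed problem. By Lemma 11, $\bar z=(\bar x,\bar y)$ with $\bar y=Y(\bar x)$ is critical, and

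$$
s_k:=\Psi_{e,c}(z^k)-\Psi_{e,c}(\bar z)
$$

is nonincreasing for $k\ge1$ and tends to $0$.

Choose an integer $R>\max\{\|\bar x\|,\|\bar y\|,\|c\|\}$. The minimizer of $\hat H(x,\cdot)+\hat G(\cdot-\hat e)$ over $\mathbb R^d$ is $u(x)=(Y(x),c+\nu Sx)$. Direct substitution gives

$$
\begin{aligned}
\Psi_{e,c}(x,Y(x))&=\Phi(x,u(x))+\hat G(u(x)-\hat e),\\
\nabla_x\hat H(x,u(x))&=\nabla_xH(x,Y(x))-S^Tc,\\
-\nabla_u\hat H(x,u(x))&\in\partial\hat G(u(x)-\hat e).
\end{aligned}\tag{17}
$$

The point $\bar u=u(\bar x)$ is interior to $U$. Put $\bar\zeta=\zeta(\bar x,\bar u)$.

Criticality and (17) show that $\bar x$ minimizes the convex function $\Phi(\cdot,\bar u)$. By (16), $\bar x$ also minimizes $f(\cdot,\bar\zeta)$, so $f(\bar x,\bar\zeta)=0$. Then (15) gives $\nabla V(\bar\zeta)=\bar u$, and the last line of (17) gives $T(\bar\zeta)=\hat e$. Hence $\bar\zeta\notin Z$. Thus $\bar\zeta$ is regular, and there is a constant $C$ such that

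$$
\|\zeta-\bar\zeta\|\le C\|T(\zeta)-\hat e\|\qquad\text{for $\zeta$ near }\bar\zeta.\tag{18}
$$

*Step 3. Verifying (C1)–(C3).* Below, $C$ denotes constants independent of $k$. Take $\varepsilon>0$ small, and consider large $k$ with $\|x^{k-1}-\bar x\|\le\varepsilon$. For such $k$, the numbers $L_{k-1}$ lie in a fixed compact subset of $(0,\infty)$. Lemma 11(b) gives $h_k^2\le C\delta_k$, which is (C1).

Since $\delta_k\to0$, we may assume $h_k\le\varepsilon$. If $\varepsilon$ is small enough, then $x^{k-1},x^k\in X_0$ and $u:=u(x^{k-1})\in U$. Moreover,

$$
\zeta^k:=\zeta(x^k,u)
$$

lies in the neighborhood where (18) holds. Put $r_k=\sqrt{f(x^k,\zeta^k)}$.

By (13) for the perturbed problem and by (17),

$$
L_{k-1}(x^{k-1}-x^k)-\nabla_x\hat H(x^{k-1},u)\in\partial F(x^k).
$$

Convexity and the descent lemma give, for $x\in X$,

$$
\hat H(x,u)\ge\hat H(x^k,u)+\langle\nabla_x\hat H(x^{k-1},u),x-x^k\rangle-\frac M2h_k^2 .
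$$

Adding the subgradient inequality for $F$ and using (16), we get

$$
f(x,\zeta^k)\ge r_k^2+L_{k-1}\langle x^{k-1}-x^k,x-x^k\rangle-\frac M2h_k^2 .
$$

This is (C2), with $\lambda_k=L_{k-1}$.

For (C3), let $g=-\nabla_u\hat H(x^{k-1},u)$. By (17), $g\in\partial\hat G(u-\hat e)$, so $\hat e=u-\nabla\hat G^*(g)$. We also have

$$
\|g-\zeta^k+\mu u\|\le Mh_k,\qquad\|u-\nabla V(\zeta^k)\|\le\sqrt2\,r_k,\tag{19}
$$

the latter by (15). Hence $\|T(\zeta^k)-\hat e\|\le C(r_k+h_k)$. Now (18), (19), and $\nabla V(\bar\zeta)=\bar u$ yield

$$
\|\zeta^k-\bar\zeta\|+\|u-\bar u\|\le C(r_k+h_k).\tag{20}
$$

It remains to bound $s_k$. Since $u(x^k)$ is a minimizer, (17) gives

$$
s_k\le\Phi(x^k,u)-\Phi(\bar x,\bar u)+\hat G(u-\hat e)-\hat G(\bar u-\hat e).
$$

Apply (14) to both values of $\Phi$, and use the inequalities

$$
V(\zeta^k)-V(\bar\zeta)\le\langle\bar u,\zeta^k-\bar\zeta\rangle+\tfrac12\|\zeta^k-\bar\zeta\|^2,\qquad\hat G(u-\hat e)-\hat G(\bar u-\hat e)\le\langle g,u-\bar u\rangle .
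$$

Collecting terms and using (19) and (20), we obtain

$$
s_k\le r_k^2+\tfrac12\|\zeta^k-\bar\zeta\|^2+\langle g-\zeta^k+\mu u,u-\bar u\rangle-\frac\mu2\|u-\bar u\|^2\le C(r_k+h_k)^2.\tag{21}
$$

Together with (C1) and (20), this proves (C3). After discarding finitely many terms, $\{x^k\}$ is a gap descent sequence at $(\bar x,\bar\zeta)$.

*Step 4. Concluding.* Theorem 10 gives $x^k\to\bar x$, and continuity of $Y$ gives (i). The estimates of Step 3 now hold for all large $k$, and both $r_k^2$ and $h_k^2$ are summable over these $k$. So (20) and (21) give (ii).

A nonincreasing summable sequence is $o(1/k)$, which proves the first claim in (iii). For the second, optimality in (3) shows that

$$
\big(L_{j-1}(x^{j-1}-x^j)+\nabla_xH(z^j)-\nabla_xH(z^{j-1}),\,0\big)\in\partial\Psi_{e,c}(z^j).
$$

For large $j$ this vector has norm at most $Ch_j$, by Lemma 11(a). Finally,

$$
\sum_{k/2<j\le k}h_j^2\le Cs_{\lfloor k/2\rfloor}=o(1/k),
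$$

so the smallest of these $h_j$ is $o(1/k)$. ∎

**Corollary 13** (RSTLS). *Fix $A_0,A_1,\dots,A_p,b,\sigma_w,\sigma_e$ and a proper, closed, convex, coercive $F$. Let $A=A_0+\sum_ie_iA_i$, where $e$ is random with a density on $\mathbb R^p$. With probability one, SPA for (1), with the step sizes of section 3.3, satisfies conclusions (i)–(iii) of Theorem 12 from every starting point.*

*Proof.* The objective has bounded sublevel sets, so every SPA sequence is bounded by Lemma 11(b). Apply Theorem 12 with $q=0$. ∎

## 5. Limits of the result

We first show that an exceptional set is unavoidable, already for RSTLS with $p=2$.

*Example 14* (a bounded SPA sequence that does not converge). Take $n=3$, $m=p=2$, $\sigma_w=\sigma_e=1$, $e=0$, and

$$
A(y)=\begin{pmatrix}y_1&y_2&0\\0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad L_1(y)=2\|A(y)\|^2=2\max\{1,\|y\|^2\}.
$$

We work in the plane $x_3=0$, identified with $\mathbb R^2$. There $Y(x)=x/(1+\|x\|^2)$, so $L_1(Y(x))=2$, and

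$$
-\nabla_xH(x,Y(x))=\nabla\varphi(x),\qquad\varphi(x):=-\frac1{1+\|x\|^2}.
$$

A sequence $(x^k,Y(x^k))$ with $x^k$ in this plane is therefore generated by SPA if

$$
2(x^{k-1}-x^k)+\nabla\varphi(x^{k-1})\in\partial F(x^k).\tag{22}
$$

Since $\nabla^2\varphi(0)=2I$, the function $\varphi$ is $1$-strongly convex on a closed disk $D$ of some radius $2\rho>0$ about the origin. For $t\ge3$ put

$$
x(t)=\rho\Big(1+\frac1{\log t}\Big)(\cos\log t,\ \sin\log t)\in D,\qquad\Gamma(t)=2x(t)+\nabla\varphi(x(t)).
$$

For $k\ge4$ let $x^k=x(k)$ and $g^k=\Gamma(k-1)-\Gamma(k)$. The first and second derivatives of $x(t)$ and $\Gamma(t)$ are $O(1/t)$ and $O(1/t^2)$, respectively. Hence

$$
\|x^{k+1}-x^k\|+\|g^k\|=O(1/k),\qquad\|g^{k+1}-g^k\|=O(1/k^2).
$$

Define

$$
a_k=\sum_{i\ge k}\langle g^i,x^i-x^{i+1}\rangle=O(1/k),\qquad E_{jk}=a_j-a_k-\langle g^k,x^j-x^k\rangle .
$$

Let $l=\min\{j,k\}$, $l'=\max\{j,k\}$, and $\tau=\log(l'/l)$. Clearly $|E_{jk}|\le C/l$. We also have

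$$
|E_{jk}|=\Big|\sum_{i=l}^{l'-1}\langle g^i-g^k,x^{i+1}-x^i\rangle\Big|\le C\tau^2/l,
$$

because $\|g^i-g^k\|\le C\tau/l$ in this sum and $\sum_{i=l}^{l'-1}1/i\le2\tau$. Thus $|E_{jk}|\le C\min\{\tau,1\}^2/l$. On the other hand, comparing radii gives

$$
\|x^j-x^k\|\ge\frac{\rho\tau}{(\log l)(\log l+\tau)}\ge\frac{\rho\min\{\tau,1\}}{2\log^2l}.
$$

So there is $k_0$ such that $|E_{jk}|\le\frac12\|x^j-x^k\|^2$ for all $j,k\ge k_0$.

Consider the affine functions

$$
\ell_k(x)=\varphi(x^k)+a_k+\langle\nabla\varphi(x^k)+g^k,x-x^k\rangle,\qquad k\ge k_0.
$$

Strong convexity of $\varphi$ gives $\ell_j(x^j)-\ell_k(x^j)\ge\frac12\|x^j-x^k\|^2+E_{jk}\ge0$. Let $F=\sup_{k\ge k_0}\ell_k$ on $D$, and $F=+\infty$ elsewhere in $\mathbb R^3$. Then $F$ is proper, closed, convex, and coercive, and $F(x^k)=\ell_k(x^k)$. Hence $\nabla\varphi(x^k)+g^k\in\partial F(x^k)$, which is (22).

SPA started at $(x^{k_0},Y(x^{k_0}))$ follows this spiral, whose cluster set is a circle. Every hypothesis of [3, Theorem 13] holds except semialgebraicity.

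*Remark 15.* The parameter $c$ cannot be omitted when $H$ is nonconvex in $x$. In the plane, take $H(x,y)=-\varphi(x)$, $L_1\equiv2$, $G(y)=\|y\|^2$, and the $F$ just constructed. With $c$ absent, the same spiral is generated for every $e$.

*Remark 16.* The exponent in the objective rate $o(1/k)$ is optimal. In (1), take $n=1$, $A_0=A_i=0$, $b=0$, and $F(x)=|x|^t$ with $t>2$. For $x^0>0$ and every $e$, SPA reduces to

$$
x^{k-1}=x^k+(t/L_0)(x^k)^{t-1}.
$$

Then $(x^k)^{2-t}-(x^{k-1})^{2-t}\to t(t-2)/L_0$, so the objective gap has order $k^{-t/(t-2)}$. The exponent tends to $1$ as $t\to\infty$.

*Remark 17.* The KL method also shows that $\sum_k\|z^k-z^{k-1}\|<\infty$. Our proof does not bound the total length of the wide steps, and we make no claim of finite length.

## Appendix A. Two lemmas on convex sets

### A.1. Proof of Lemma 5

The hypotheses imply $w\le\Delta$. For $0<t\le w$, put $K_t=K+t\mathbb B$ and $K'_t=K'+t\mathbb B$. The function $\ell$ varies by at most $(a+2)w$ on $K_t$. Let $x_t$ maximize $\ell$ on $K_t$. The set

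$$
x_t+\frac1{a+2}(K_t-x_t)\subset K_t
$$

lies in $\{\ell\ge\ell(x_t)-w\}$, whereas $K_t'$ lies in $\{\ell\le\ell(x_t)-w\}$. Hence

$$
\operatorname{vol}K'_t\le\big(1-(a+2)^{-n}\big)\operatorname{vol}K_t,
$$

and so $\log(\operatorname{vol}K_t/\operatorname{vol}K'_t)\ge(a+2)^{-n}$. For $t>w$ this logarithm is nonnegative. Integration gives the result. ∎

### A.2. Proof of Lemma 6

We argue by induction on $n$. The cases $n=0$ and $\operatorname{diam}D_1=0$ are trivial. Otherwise let $\Delta_i=2^{-i}\operatorname{diam}D_1$ for $i\ge0$, and consider the intervals of indices

$$
J_i=\{k:\Delta_i/2<\operatorname{diam}D_k\le\Delta_i\}.
$$

If $J_i\neq\emptyset$, compactness gives points $a,a'\in\bigcap_{k\in J_i}D_k$ with $\|a-a'\|\ge\Delta_i/2$. Let $P$ be the hyperplane that bisects $[a,a']$ perpendicularly. Apply the induction hypothesis in $P$ to the nonempty nested sets $D_k\cap P$, $k\in J_i$. This gives points $w^k$ whose total movement within $J_i$ is at most $4^{n-1}\Delta_i$.

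Let $k\in J_i$, let $\phi$ be affine and nonnegative on $D_k$, and let $x\in D_k$. The distance from $x$ to $P$ is at most $\Delta_i$. One of $a,a'$ lies on the opposite side of $P$ (either will do if $x\in P$), at distance at least $\Delta_i/4$. The segment from this point to $x$ meets $P$ in a convex combination that gives $x$ weight at least $1/5$. Thus $\max_{D_k\cap P}\phi\ge\phi(x)/5$, and

$$
\phi(w^k)\ge5^{-(n-1)}\max_{D_k\cap P}\phi\ge5^{-n}\max_{D_k}\phi .
$$

If $D_k$ is a singleton, let $w^k$ be its point. The move out of $J_i$ has length at most $\Delta_i$. The total movement is therefore at most

$$
\sum_{i\ge0}(4^{n-1}+1)\Delta_i=2(4^{n-1}+1)\operatorname{diam}D_1\le4^n\operatorname{diam}D_1.\qquad∎
$$
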